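# Continuous fixed-window residual-ratio rules do not accelerate on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Pollock, Xue and Zhu tune first-order methods from ratios of successive gradient norms, so that the strong convexity parameter $\mu$ need not be known. We study the limits of this approach on $1$-smooth, $\mu$-strongly convex functions. For their adaptive Nesterov method with any fixed averaging window, any $\epsilon\in(0,1)$ and all sufficiently small $\mu$, we construct a function on which the relative gradient norm is at least $(1-\epsilon)e^{-(1+\epsilon)\mu k}$ at every step $k$. To leading order, this is the rate of gradient descent with unit step. The function has $O(\log(1/\mu))$ variables, and its curvature is within a factor $1\pm\epsilon$ of that of a quadratic. More generally, consider any three-parameter momentum method whose parameters are a fixed function of finitely many recent ratios. If that function is continuous at ratios equal to one, and there gives a positive step size, momentum in $[0,1]$ and nonnegative extrapolation, then $\Omega(1/\mu)$ iterations per digit are needed. For Nesterov steps with momentum kept in $[0,1]$, this order is sharp. For their Nesterov method with a full-history average, we prove a lower bound smaller by a logarithmic factor.

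## 1. Introduction

We consider the problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ lies in the class $\mathcal F_\mu(\mathbb R^n)$ of differentiable functions with
$$
\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac12\|y-x\|^2\qquad\text{for all }x,y .
$$
The condition number is $\kappa=1/\mu$. Gradient descent (GD) with unit step contracts the gradient norm by $1-\mu$ per iteration. Nesterov's accelerated gradient method (NAG) has convergence factor $1-\Theta(\sqrt\mu)$, but its momentum depends on $\mu$, which is rarely known.

Building on [2], Hu, Pollock, Xue and Zhu [7] propose a simple remedy. They express the optimal parameters of a method through its optimal convergence factor, and replace that factor by a geometric mean of observed residual ratios. On quadratics, they prove the factor $1-\mu$ for their adaptive GD. They also prove that the spectral radii of an idealized adaptive NAG tend to $1-\sqrt\mu$. They report good performance on nonlinear problems, give a heavy-ball (HB) variant, and suggest extensions to schemes such as the triple momentum method (TMM) [13]. NAG and TMM are designed for the whole class $\mathcal F_\mu$. We ask whether their adaptive versions, or others with a better feedback law, accelerate on that class.

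Earlier results leave this question open. Arjevani and Shamir [1] give a lower bound linear in $\kappa$ for methods that do not know $\mu$, but only when the coefficients are scheduled in advance. Feedback can help. Nesterov's restart scheme [9], which monitors gradient norms and stores a guess of $\mu$, attains order $\sqrt\kappa$ up to logarithms. Other restart tests use function values or inner products [10]. Barré, Taylor and d'Aspremont [4] obtain order $\kappa^{3/4}$ without restarts when the optimal value is known, and ask whether that knowledge can be removed. They also show that NAG with arbitrary momenta in $[0,1]$ retains order $\kappa$.

For constant parameters, HB can fail to converge [8] and cannot accelerate [5]. Pasechnyuk-Vilensky and Takáč [11] determine exact asymptotic rates in the three-parameter family used below. Examples built for constant parameters do not settle the adaptive problem, since an adaptive rule can react to the gradient norms they produce.

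We show that the objective can withhold this information. Our results concern rules that use a fixed number of recent ratios, are continuous where these ratios equal one, and satisfy the sign conditions of Definition 2.1. For each such rule and all sufficiently small $\mu$, some $f\in\mathcal F_\mu$ requires $\Omega(\kappa)$ iterations per digit. For the adaptive NAG of [7] with any fixed window, we obtain
$$
\|\nabla f(x_k)\|\ge(1-\epsilon)\,e^{-(1+\epsilon)\mu k}\,\|\nabla f(x_0)\|\qquad\text{for all }k\ge0 .
$$
The constant in the exponent does not depend on how strongly the rule reacts to ratios different from one. For the full-history version of adaptive NAG, we obtain a lower bound of order $\kappa/\log\kappa$.

In our example, one slow coordinate oscillates with almost no damping. A block of faster rotating coordinates supplies the gradient norm that the slow coordinate loses as it gains speed. Three further coordinates correct the remaining error exactly, so the rule sees a constant gradient norm for long periods. The norm changes only when the slow coordinate is nearly at rest, and a change of momentum then has almost no effect.

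The use of rotating orbits with convex interpolation [3, 12] follows [5]. Mixtures of frequencies that prevent near returns appear in [11]. Prescribing a residual history is familiar from the analysis of GMRES [6]. Our contribution is to prescribe gradient norms exactly, against a method that reacts to them.

Section 2 defines the rules and treats those whose limiting momentum is below one. Section 3 constructs functions with prescribed residual norms. Section 4 proves the main lower bounds, and Section 5 discusses what remains open.

## 2. Adaptive Algorithms

All methods considered here start from $x_{-1}=x_0$ and iterate
$$
y_k=x_k+\gamma_k(x_k-x_{k-1}),\qquad x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-\alpha_k\nabla f(y_k).\tag{2.1}
$$
Write $\pi_k=(\alpha_k,\beta_k,\gamma_k)$. We allow two choices of the monitored residual norm.

- **(Y)** $R_k=\|\nabla f(y_k)\|$.
- **(X)** $R_k=\|\nabla f(x_{k+1})\|$, for methods of Nesterov form, meaning $\gamma_k=\beta_k$.

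In both cases put $R_{-1}=\|\nabla f(x_0)\|$. Let $\rho_k=R_k/R_{k-1}$ for $k\ge0$, and $\rho_k=1$ for $k<0$.

**Definition 2.1.** A *ratio rule* with window $\ell\ge1$ sets
$$
\pi_k=\Phi_{\min\{k,\ell\}}(\rho_k,\dots,\rho_{k-\ell+1}).
$$
The maps $\Phi_0,\dots,\Phi_\ell$ do not depend on $f$ or $\mu$. They are defined near $\mathbf 1=(1,\dots,1)$ and are continuous at $\mathbf 1$. The rule is causal: $\gamma_k$ does not depend on $\rho_k$ in case (Y), and $\pi_k$ does not depend on $\rho_k$ in case (X). We require the *limit parameters* $(\alpha_*,\beta_*,\gamma_*)=\Phi_\ell(\mathbf 1)$ to satisfy
$$
\alpha_*>0,\qquad 0\le\beta_*\le1,\qquad\gamma_*\ge0 .
$$

After their initial steps, the adaptive NAG and HB of [7] with averaging window $l$ use the estimate
$$
\hat\rho_k=\left(\frac{\|\nabla f(x_k)\|^2+\|\nabla f(x_{k-1})\|^2}{\|\nabla f(x_{k-l})\|^2+\|\nabla f(x_{k-l-1})\|^2}\right)^{1/(2l)}.\tag{2.2}
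$$
Their adaptive GD uses $(\|\nabla f(x_k)\|/\|\nabla f(x_{k-l})\|)^{1/l}$. For fixed $l$, all three are ratio rules with $\ell=l+2$, with or without clipping $\hat\rho_k$ at one. Table 1 lists them with the bounds proved below. For TMM, the estimate is formed from the norms $R_j$ with $j<k$.

**Table 1.** Ratio rules and lower bounds on their worst-case convergence factors as $\mu\to0$.

| Method | $(\alpha_k,\beta_k,\gamma_k)$ | Case | Limit parameters | Lower bound |
|---|---|---|---|---|
| GD | $(1+\hat\rho,\,0,\,0)$ | (Y) | $(2,0,0)$ | $1-(2+o(1))\mu$ |
| NAG | $\big(1,\frac{\hat\rho}{2-\hat\rho},\frac{\hat\rho}{2-\hat\rho}\big)$ | (X) | $(1,1,1)$ | $1-(1+o(1))\mu$ |
| HB | $((1+\hat\rho)^2,\,\hat\rho^2,\,0)$ | (Y) | $(4,1,0)$ | divergence |
| TMM | $\big(1+\hat\rho,\frac{\hat\rho^2}{2-\hat\rho},\frac{\hat\rho^2}{(1+\hat\rho)(2-\hat\rho)}\big)$ | (Y) | $(2,1,\frac12)$ | $1-(1+o(1))\mu$ |

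When $\beta_*<1$, a scalar quadratic is already a hard example.

**Proposition 2.2.** *Fix a ratio rule with $\beta_*<1$ and let $\epsilon\in(0,1)$. For all sufficiently small $\mu$, its run on $f(x)=\mu x^2/2$ from $x_0=1$ satisfies*
$$
R_k\ge(1-\epsilon)\exp\Big(-(1+\epsilon)\frac{\alpha_*}{1-\beta_*}\mu k\Big)R_{-1}\qquad\text{for all }k\ge0.
$$

*Proof.* Define $b_k$ by $x_{k-1}=(1+\mu b_k)x_k$. While the $b_k$ stay in a fixed bounded set, all ratios are $1+O(\mu)$. Hence, uniformly in $k$ as $\mu\to0$,
$$
\pi_k=\Phi_{\min\{k,\ell\}}(\mathbf 1)+o(1),\qquad b_{k+1}=\beta_kb_k+\alpha_k+o(1).
$$
Let $\bar b_k$ solve the limiting recurrence with $\bar b_0=0$. It converges geometrically to $\alpha_*/(1-\beta_*)$. That recurrence is a contraction for $k\ge\ell$, so induction gives $b_k=\bar b_k+o(1)$ uniformly in $k$. The claim follows from $x_k\ge\exp(-\mu\sum_{j\le k}b_j)$ and $R_k=(1+O(\mu))\mu x_k$. ∎

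## 3. Functions with Prescribed Residual Norms

In this section $\beta_*=1$, and we write $\gamma=\gamma_*$ and $\tau=\frac14\min\{1,\alpha_*\}$. Replacing $f$ by $F=\alpha_*f$ and $\alpha_k$ by $\alpha_k/\alpha_*$ changes neither the iterates nor the ratios. We therefore work with $F$ and the limit parameters $(1,1,\gamma)$.

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the rule. Constants in $O_\delta(\cdot)$ may also depend on $\delta$. We first take $\delta>0$ sufficiently small, with $1/\delta$ an integer. We then take $\lambda=\omega^2$ sufficiently small in terms of $\delta$ and the rule. Set
$$
T=\delta^{-3},\qquad M=\delta^{-7},\qquad \eta=M^{-3},\qquad c=2\gamma-\delta .
$$
Let $\eta_k=\|\pi_k-(1,1,\gamma)\|_\infty$. A parameter sequence is *admissible* if $\|\pi_k-\Phi_k(\mathbf 1)\|_\infty\le1$ for $k<\ell$ and $\eta_k\le\eta$ for $k\ge\ell$.

For a positive definite matrix $A$, we say that $F$ is *$\epsilon$-close to $\frac12x^TAx$* if both $F-\frac{1-\epsilon}2x^TAx$ and $\frac{1+\epsilon}2x^TAx-F$ are convex.

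### 3.1. Two auxiliary lemmas

We use the following extension theorem [3]; for finite sets, see also [12]. Suppose values $\Gamma(X)$ and vectors $V(X)$ are given on an arbitrary subset of $\mathbb R^n$, and every pair of points satisfies
$$
\Gamma(X)-\Gamma(X')-\langle V(X'),X-X'\rangle\ge\frac1{2L}\|V(X)-V(X')\|^2 .
$$
Then these data are the values and gradients of a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient.

**Lemma 3.1.** *Let $\nu>0$. Suppose data $(\psi,P)$ on a subset of $\mathbb R^n$ satisfy*
$$
|\psi(X)-\psi(X')-\langle P(X'),X-X'\rangle|\le\nu\|X-X'\|^2,\qquad\|P(X)-P(X')\|\le\nu\|X-X'\|.
$$
*Then $\psi$ has a differentiable extension to $\mathbb R^n$, with the prescribed gradients $P$, such that $\frac72\nu\|\cdot\|^2\pm\psi$ are both convex.*

*Proof.* Apply the theorem to $\psi+\frac72\nu\|\cdot\|^2$ with $L=14\nu$. The left side of its hypothesis is at least $\frac52\nu\|X-X'\|^2$, and the right side is at most $\frac{16}7\nu\|X-X'\|^2$. ∎

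The next lemma gives a rotation without near returns. We identify $\mathbb C^d$ with $\mathbb R^{2d}$.

**Lemma 3.2.** *Let $d=\lfloor15000\log(1/\lambda)\rfloor+1$. There are a diagonal matrix $D$ with entries in $[\frac1{2T},\frac2T]$ and vectors $\zeta_k\in\mathbb C^d$, $k\in\mathbb Z$, such that, with $t_k=\zeta_k-\zeta_{k-1}$,*
$$
\|\zeta_k\|=\|\zeta_0\|\in[T/2,2T],\qquad\|D\zeta_k\|=\|t_k\|=1,\qquad t_{k+1}-t_k=-D^2\zeta_k,
$$
*and*
$$
\|\zeta_i-\zeta_j\|\ge\tfrac1{10}\min\{|i-j|,T\}\qquad\text{whenever }|i-j|\le\lambda^{-3}.\tag{3.1}
$$

*Proof.* For $\theta_1,\dots,\theta_d\in[1/T,2/T]$, put
$$
D=\operatorname{diag}(|e^{\mathrm i\theta_j}-1|),\qquad\zeta_k=d^{-1/2}D^{-1}(e^{\mathrm ik\theta_j})_{j=1}^d.
$$
All claims except (3.1) follow directly. For lags $m\le T$, (3.1) follows from $|e^{\mathrm im\theta_j}-1|\ge2m/(\pi T)$.

Now choose the $\theta_j$ independently and uniformly. For $m>T$,
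$$
\mathbb E\cos(m\theta_j)\le\sup_{s\ge1/2}\frac{|\sin s|}s<0.96 .
$$
By Hoeffding's inequality, $d^{-1}\sum_j\cos(m\theta_j)>0.98$ has probability at most $e^{-d/5000}<\lambda^3$. Some choice therefore avoids this event for all $T<m\le\lambda^{-3}$. For that choice, $\|\zeta_m-\zeta_0\|\ge\frac T2\sqrt{0.04}=T/10$. ∎

### 3.2. The slow coordinate

Given admissible parameters, we define a scalar system with scaled position $G_k$ and scaled velocity $S_k$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,2]$ and equals one on $[3,\infty)$. Put
$$
\chi_k=\chi(k/M),\qquad\phi(q)=\frac q{\max\{q^2,\delta^4\}}.
$$
Start from $G_0=1$ and $S_0=0$, and define
$$
\begin{aligned}
H_k&=G_k^2+(c-1)\omega G_kS_k+(1-c\lambda)S_k^2, &\sigma_k&=(S_k^2+M^2\lambda H_k)^{1/2},\\
q_k&=S_k/\sigma_k, & a_k&=\sqrt{1-\delta^2}\,\chi_k\sigma_k,\\
p_k&=\chi_k^2\big(\gamma\sigma_k\phi(q_k)-\delta S_k\big), & g_k^u&=G_k+\omega(\gamma_kS_k+p_k),\\
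S_{k+1}&=\beta_kS_k-\alpha_k\omega g_k^u, & G_{k+1}&=G_k+\omega S_{k+1}.
\end{aligned}\tag{3.2}
$$
Here $H_k$ is an energy and $\sigma_k$ is a regularized speed. The number $a_k$ will be the gradient amplitude of the rotating block, and $p_k$ is the drag that supplies its energy. The definitions give
$$
H_k=(1+O(\omega))(G_k^2+S_k^2),\quad M^2\lambda H_k\le\sigma_k^2\le2H_k,\quad \omega|G_k|\le\frac{2\sigma_k}M,\quad|p_k|\le C\delta^{-2}\sigma_k.\tag{3.3}
$$

Each estimate in the next lemma needs admissibility only of the parameters that enter the quantities concerned.

**Lemma 3.3.** *For admissible parameters, the following hold.*

*(a) For $k\le4M$, each of $G_k,H_k,g_k^u$ equals $1+O_\delta(\lambda)$. Moreover, $S_k=-\omega(k+O(1))$ and $\sigma_k\asymp M\omega$.*

*(b) For $k\ge\ell$, we have $H_{k+1}=(1+O(\eta))H_k$ and*
$$
G_{k+1}+\mathrm iS_{k+1}=\big(e^{-\mathrm i\omega}+O(\eta_k)+O_\delta(\lambda)\big)(G_k+\mathrm iS_k).\tag{3.4}
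$$
*With $\Delta$ denoting the forward difference,*
$$
|\Delta S_k|+|\Delta\sigma_k|+|\Delta a_k|\le\frac{C\sigma_k}M,\qquad|\Delta^2a_k|\le\frac{C\sigma_k}{M^2},\qquad|\Delta p_k|\le C\delta^3\sigma_k .
$$
*Together with (a), this gives $\sigma_i\asymp\sigma_j$ for $|i-j|\le M$.*

*(c) Among any $M$ consecutive indices $k\ge\ell$, at most $C\delta^2M$ satisfy $|q_k|<\delta^2$.*

*(d) For $k\ge3M$,*
$$
\log(H_{k+1}/H_k)=-c\lambda+O_\delta(\lambda^2)+O(\eta_k\sigma_k^2/H_k).
$$

*Proof.* (a) Induction over the first $4M$ steps gives $S_k=O_\delta(\omega)$ and $G_k,H_k,g_k^u=1+O_\delta(\lambda)$. For $k\le\ell$ we have $S_k=O(\omega)$. Afterwards,
$$
S_{k+1}=S_k-\omega+O(\eta(|S_k|+\omega)).
$$
Since $\eta M^2\le1$, the accumulated error is $O(\omega)$.

(b) Write $S_{k+1}=(1-c\lambda)S_k-\omega G_k+E_k$. By (3.2) and (3.3),
$$
E_k=\lambda\big((\gamma-\delta)S_k-p_k\big)+O(\eta_k\sigma_k)=O(\eta\sigma_k).\tag{3.5}
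$$
The first expression gives (3.4). If $E_k=0$, direct substitution shows that $H_{k+1}=(1-c\lambda)H_k$. In general, $E_k$ shifts $(G_{k+1},S_{k+1})$ by $(\omega E_k,E_k)$, so
$$
H_{k+1}=(1-c\lambda)H_k+2S_kE_k+O\big(\omega\sqrt{H_k}\,|E_k|+E_k^2\big)=(1-c\lambda)H_k+O(\sigma_k|E_k|).\tag{3.6}
$$
In particular $H_{k+1}=(1+O(\eta))H_k>0$.

The vector $V_k=(S_k,M\omega\sqrt{H_k})$ has norm $\sigma_k$, and
$$
\Delta V_k=(-\omega G_k,0)+O(\eta\sigma_k).\tag{3.7}
$$
Thus $\Delta V_k=O(\sigma_k/M)$. Since $\Delta G_k=\omega S_{k+1}$, we also have $\Delta^2V_k=O(\eta\sigma_k)$. Taylor expansion of the norm yields
$$
\Delta\sigma_k=O(\sigma_k/M),\qquad\Delta^2\sigma_k=O(\sigma_k/M^2),\qquad\Delta q_k=O(1/M).
$$
The bounds on $a_k$ follow from the smoothness of $\chi$. The bound on $p_k$ follows because $\phi$ is $\delta^{-4}$-Lipschitz.

(c) Let $i$ be the first index of the block with $|q_i|<\delta^2$. Then $\sigma_i\asymp M\omega\sqrt{H_i}$, and hence $\omega|G_i|\asymp\sigma_i/M$. For $i\le k\le i+M$ we have $G_k=G_i+O(M\omega\sigma_i)$. So (3.7) gives $\Delta S_k=-\omega G_i+O(\eta\sigma_i)$, and therefore
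$$
|S_k-S_i|\ge\frac{(k-i)\sigma_i}{CM}.
$$
Consequently $|q_k|<\delta^2$ forces $k-i\le C\delta^2M$.

(d) Here $\chi_k=1$, so the first term of (3.5) equals $\lambda\gamma\sigma_k(q_k-\phi(q_k))$. For $|q|\le1$ we have $|q-\phi(q)|\le2\delta^{-2}(1-q^2)$. Also $\sigma_k^2(1-q_k^2)=M^2\lambda H_k$. Hence
$$
\sigma_k|E_k|=O_\delta(\lambda^2H_k)+O(\eta_k\sigma_k^2),
$$
and (3.6) gives the claim. ∎

### 3.3. Realizing a residual history

Let $\iota=0$ in case (Y) and $\iota=1$ in case (X). Define
$$
N_k=H_k-S_k^2+a_k^2+\delta^2\sigma_k^2 .
$$
Then $N_k=1+O_\delta(\lambda)$ for $k\le3M$, and $N_k=(1+M^2\lambda)H_k$ for $k\ge3M$. The next result lets us choose the squared residual norms freely in a band around $N_k$.

**Proposition 3.4.** *Let $K\le\infty$ and let $(\pi_k)_{k\le K}$ be admissible, with $\gamma_k=\beta_k$ in case (X). Let $(R_k)_{k\le K}$ be positive numbers. Suppose that, for indices up to $K$,*

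1. *$R_k=(1-\iota\alpha_k\lambda)g_k^u$ for $k<M$;*
2. *$|R_k^2-N_k|\le\frac14\delta^2\sigma_k^2$ for $k\ge M$;*
3. *$H_j/H_i\notin[\lambda,1/\lambda]$ whenever $j-i>\lambda^{-3}$.*

*Let $\Lambda=\operatorname{diag}(\lambda,D^2,\tau I_3)$ on $\mathbb R\times\mathbb C^d\times\mathbb R^3$. Then there are a differentiable function $F$, which is $C\delta$-close to $\frac12x^T\Lambda x$, and a point $x_0$ with $\|\nabla F(x_0)\|=1$, such that (2.1) applied to $F$ with these parameters has residual norms exactly $R_k$ for all $k\le K$.*

*Proof.* We first define points $x_k=(u_k,z_k,w_k)$ and vectors $g_k=(g_k^u,g_k^z,g_k^w)$ that satisfy (2.1), with $g_k$ in place of the gradient. We then interpolate them. For the first component, take $u_k=G_k/\lambda$ and $u_{-1}=u_0$. Its update is exactly (3.2).

**Step 1: The rotating block.** Put $Z_k=a_k\zeta_k$ and $z_k=D^{-1}Z_k$, with $a_{-1}=0$. Let $g_k^z=0$ for $k<M$. For $k\ge M$, define $g_k^z$ by
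$$
\alpha_kg_k^z=\beta_k(z_k-z_{k-1})-(z_{k+1}-z_k).
$$
Lemmas 3.2 and 3.3 give
$$
Z_k-Z_{k-1}=a_kt_k+(\Delta a_{k-1})\zeta_{k-1}=a_kt_k+O(\delta^4\sigma_k),\qquad\Delta(a_kt_k)=O(\delta^3\sigma_k),\tag{3.8}
$$
and
$$
\begin{aligned}
Z_{k+1}-2Z_k+Z_{k-1}&=-D^2Z_k+(\Delta^2a_{k-1})\zeta_{k+1}+(\Delta a_{k-1})(t_{k+1}+t_k)\\
&=-D^2Z_k+O(\sigma_k/M).
\end{aligned}
$$
Thus $Dg_k^z=D^2Z_k+O(\sigma_k/M)$. Since $T/M=\delta^4$ and $T^2/M=\delta$,
$$
\|g_k^z\|=a_k+O(\delta^4\sigma_k),\qquad D^{-1}g_k^z=Z_k+O(\delta\sigma_k).\tag{3.9}
$$

**Step 2: Exact adjustment of the norm.** We choose the last block so that
$$
\|(I-\iota\alpha_k\Lambda)g_k\|=R_k.\tag{3.10}
$$
Take $w_k=0$ for $k\le M$ and $g_k^w=0$ for $k<M$. Hypothesis 1 then gives (3.10) for $k<M$.

Let $k\ge M$. By (3.3) and (3.9), the first two blocks contribute
$$
H_k-S_k^2+a_k^2+O(\delta^4\sigma_k^2)
$$
to the square of the left side of (3.10). By hypothesis 2, the missing amount lies between $\frac12\delta^2\sigma_k^2$ and $\frac32\delta^2\sigma_k^2$. Hence (3.10) is equivalent to $\|\alpha_kg_k^w\|=B_k$, for a given number $B_k\in[\frac12\delta\sigma_k,2\delta\sigma_k]$.

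Let $\vartheta=10^{-3}$ and $v_k=w_k-(1-\vartheta)w_{k-1}$. For $k\ge M$, set
$$
v_{k+1}=(1-\vartheta)v_k+\xi_k,\qquad w_{k+1}=(1-\vartheta)w_k+v_{k+1},
$$
where $\xi_k\in\mathbb R^3$ is orthogonal to $w_k$ and $w_{k-1}$. The update (2.1) holds if
$$
\alpha_kg_k^w=b_k-\xi_k,\qquad b_k=2\vartheta v_k-\vartheta^2w_{k-1}+(\beta_k-1)(w_k-w_{k-1}).
$$
We maintain the bounds
$$
\|v_k\|\le2\vartheta^{-1/2}\delta\sigma_k,\qquad\|w_k\|\le4\vartheta^{-3/2}\delta\sigma_k.\tag{3.11}
$$
They imply $\|b_k\|\le(8\sqrt\vartheta+O(1/M))\delta\sigma_k<B_k$. We may therefore choose $\|\xi_k\|^2=B_k^2-\|b_k\|^2$, and orthogonality gives (3.10). Furthermore,
$$
\|v_{k+1}\|^2\le(1-\vartheta)^2\|v_k\|^2+B_k^2\le4\vartheta^{-1}(1-\vartheta+\vartheta^2)\delta^2\sigma_k^2 .
$$
As $\sigma_{k+1}=(1+O(1/M))\sigma_k$, the first bound in (3.11) persists. The second persists because
$$
\|w_{k+1}\|\le4\vartheta^{-3/2}\delta\big((1-\vartheta)\sigma_k+\tfrac\vartheta2\sigma_{k+1}\big).
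$$
In particular, $w_k$ and $g_k^w$ are $O(\delta\sigma_k)$.

**Step 3: Interpolation data.** Define $y_k$ by (2.1), and put
$$
Y_k=\Lambda^{1/2}y_k,\qquad P_k=\Lambda^{-1/2}g_k-Y_k.
$$
Then $P_k=0$ for $k<M$, and $Y_k^u=G_k/\omega+\gamma_kS_k$. By (3.8),
$$
Y_k^z=Z_k+\gamma a_kt_k+O(\delta^4\sigma_k).\tag{3.12}
$$
For $k\ge\ell$, the preceding estimates give
$$
\begin{aligned}
\Delta Y_k&=\big(S_k+O(\sigma_k/M),\ \ a_kt_k+O(\delta^3\sigma_k),\ \ O(\delta\sigma_k)\big),\\
P_k&=\big(p_k,\ \ -\gamma a_kt_k+O(\delta\sigma_k),\ \ O(\delta\sigma_k)\big).
\end{aligned}\tag{3.13}
$$
Consequently,
$$
\|\Delta Y_k\|\le C\sigma_k,\qquad\|P_k\|\le C\delta T\sigma_k,\qquad\|\Delta P_k\|\le C\delta\sigma_k.\tag{3.14}
$$
The definition of $p_k$ also gives
$$
\langle P_k,\Delta Y_k\rangle=p_kS_k-\gamma a_k^2+O(\delta\sigma_k^2)=\sigma_k^2W_k+O(\delta\sigma_k^2),\qquad W_k=\gamma\chi_k^2\big(q_k\phi(q_k)-1\big).
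$$
Here $|W_k|\le\gamma$, and $W_k=0$ unless $k>2M$ and $|q_k|<\delta^2$.

Define
$$
\Psi_0=0,\qquad\Psi_{k+1}=(1-1/M)\Psi_k+W_k,\qquad\psi_k=\sigma_k^2\Psi_k.
$$
Summing over blocks of length $M$ and using Lemma 3.3(c), we get $|\Psi_k|\le C\delta^2M=C\delta T^2$. Lemma 3.3(b) then gives $\Delta\psi_k=\sigma_k^2W_k+O(\delta^2\sigma_k^2)$. Thus $\psi_k=0$ for $k<M$, and for $k\ge\ell$,
$$
|\psi_k|\le C\delta T^2\sigma_k^2,\qquad|\Delta\psi_k-\langle P_k,\Delta Y_k\rangle|\le C\delta\sigma_k^2.\tag{3.15}
$$

**Step 4: Separation.** Let $i<j$ with $j\ge M$. Put $m=\min\{j-i,T\}$ and $\bar\sigma=\max\{\sigma_i,\sigma_j\}$. We claim that
$$
\|Y_i-Y_j\|\ge m\bar\sigma/C.\tag{3.16}
$$

**Case 1:** $j\le3M$. Lemma 3.3(a) and (3.13) give $\Delta Y_k^u=-\omega(k+O(1))$ for $0\le k<j$. Hence
$$
Y_i^u-Y_j^u=\omega(j-i)\Big(\frac{i+j}2+O(1)\Big)\ge\frac{\omega M(j-i)}3 .
$$
This suffices, because $\bar\sigma\asymp M\omega$.

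**Case 2:** $i<3M<j$ and $H_j\le\frac14$. Here $\omega Y_i^u=1+O_\delta(\lambda)$ and $\omega|Y_j^u|\le\frac12+O(\omega)$. So $\|Y_i-Y_j\|\ge1/(3\omega)\ge T$, while $\bar\sigma\le1$.

**Case 3:** $j>3M$, and either $i\ge3M$ or $H_j>\frac14$. First note that $\max\{a_i,a_j\}\asymp\bar\sigma$. This is immediate if $i\ge3M$. Otherwise it follows from $\sigma_j\ge M\omega/2\ge\sigma_i/C$. Next,
$$
\|Z_i-Z_j\|^2=(a_i-a_j)^2\|\zeta_0\|^2+a_ia_j\|\zeta_i-\zeta_j\|^2 .
$$
If $a_i/a_j\notin[\frac12,2]$, the first term gives $\|Z_i-Z_j\|\ge T\bar\sigma/C$.

Suppose instead that $a_i/a_j\in[\frac12,2]$. If $H_j>H_i/\lambda$, then (3.3) gives $\sigma_j^2\ge M^2\sigma_i^2/2$ and so $a_j>2a_i$, a contradiction. If $H_j<\lambda H_i$, then the assumption of this case forces $i\ge3M$, and in the same way $a_i>2a_j$. Hypothesis 3 therefore gives $j-i\le\lambda^{-3}$, and (3.1) yields $\|Z_i-Z_j\|\ge m\bar\sigma/C$.

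Finally, (3.8) and (3.12) give
$$
\|(Y_i^z-Z_i)-(Y_j^z-Z_j)\|\le C\delta^3m\bar\sigma .
$$
To see this, sum increments when $j-i\le T$, and bound each term by $C\bar\sigma$ when $j-i>T$. This proves (3.16).

**Step 5: Extension.** Let $A_k(X)=\psi_k+\langle P_k,X-Y_k\rangle$. For $i\ne j$ with $\max\{i,j\}\ge M$, we claim that
$$
\|P_i-P_j\|\le C\delta\|Y_i-Y_j\|,\qquad|A_i(Y_i)-A_j(Y_i)|\le C\delta\|Y_i-Y_j\|^2.\tag{3.17}
$$
If $m=|i-j|\le T$, all intermediate indices exceed $\ell$ and have $\sigma_k\asymp\bar\sigma$. Summing the increments in (3.14) and (3.15) bounds the two left sides by $C\delta m\bar\sigma$ and $C\delta m^2\bar\sigma^2$.

If $|i-j|>T$, the size bounds in (3.14) and (3.15) give instead
$$
C\delta T\bar\sigma\qquad\text{and}\qquad C\delta T^2\bar\sigma^2+C\delta T\bar\sigma\|Y_i-Y_j\|.
$$
In both situations, (3.16) implies (3.17). If $i,j<M$, then $A_i=A_j=0$.

Prescribe the value and gradient of $A_k$ at $Y_k$. In case (X), prescribe them also at
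$$
X_{k+1}=\Lambda^{1/2}x_{k+1}=Y_k-\alpha_k\Lambda^{1/2}g_k.
$$
By (3.3), (3.9) and Step 2, $\|X_{k+1}-Y_k\|\le C\delta\sigma_k$.

Let $X$ and $X'$ be prescribed points belonging to indices $i\ne j$ with $\max\{i,j\}\ge M$. Then (3.16) gives $\|X-X'\|\ge\frac12\|Y_i-Y_j\|$, and (3.17) gives
$$
|A_i(X)-A_j(X)|\le|A_i(Y_i)-A_j(Y_i)|+\|P_i-P_j\|\,\|X-Y_i\|\le C\delta\|X-X'\|^2.
$$
For all other pairs, the two affine functions coincide. Lemma 3.1 therefore applies with $\nu=C\delta$ and produces a function $\psi$.

The function
$$
F(x)=\tfrac12x^T\Lambda x+\psi(\Lambda^{1/2}x)
$$
is $C\delta$-close to $\frac12x^T\Lambda x$. It satisfies $\nabla F(y_k)=g_k$ and, in case (X), $\nabla F(x_{k+1})=(I-\alpha_k\Lambda)g_k$. Also $\nabla F(x_0)=g_0=(1,0,0)$. By (3.10), its residual norms are the prescribed ones. ∎

## 4. Lower Bounds for Adaptive Accelerated Methods

### 4.1. Fixed windows

It remains to choose the residual norms within the band so that the rule removes almost no additional energy from the slow coordinate.

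**Theorem 4.1.** *Fix a ratio rule with $\beta_*=1$ and let $\epsilon\in(0,1)$. For all sufficiently small $\mu$, there are $f\in\mathcal F_\mu(\mathbb R^n)$ and $x_0$ with $\nabla f(x_0)\ne0$ such that*
$$
R_k\ge(1-\epsilon)\exp\big(-(1+\epsilon)\alpha_*\gamma_*\mu k\big)\,\|\nabla f(x_0)\|\qquad\text{for all }k\ge0 .
$$
*If $\gamma_*=0$, then $R_k\to\infty$. The function $f$ is $\epsilon$-close to a quadratic, and $n\le C_0\log(1/\mu)$ for an absolute constant $C_0$.*

*Proof.* We use the normalization of Section 3 with $\lambda=(1+\epsilon)\alpha_*\mu$, and take $\delta$ small also in terms of $\epsilon$. If $\gamma>0$, we require $\delta\le\gamma$. Then $|c|\ge\delta$ in all cases.

**Step 1: Choice of the residual norms.** Run (3.2) together with the rule, starting from $R_{-1}=1$. For $k<M$, define $R_k$ by hypothesis 1 of Proposition 3.4. Causality of the rule makes this well defined. For $M\le k\le3M$, set $R_k^2=N_k$.

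Call an index $k>3M$ a *reset* if
$$
S_kS_{k-1}\le0\qquad\text{or}\qquad|R_{k-1}^2-N_k|>\tfrac14\delta^2\sigma_k^2.\tag{4.1}
$$
At a reset, set $R_k^2=N_k$. Otherwise set $R_k=R_{k-1}$. For $k\ge M$, these choices do not use $\pi_k$, and they satisfy hypothesis 2.

Let $k_0=3M$, let $k_1<k_2<\cdots$ be the resets, and put $s_i=\sigma_{k_i}^2/H_{k_i}$.

**Step 2: Admissibility.** By Lemma 3.3(a) and continuity of the rule, induction gives $\rho_k=1+O_\delta(\lambda)$ and admissibility for $k\le k_0$. Also $s_0=O(M^2\lambda)$.

We show by induction on $i$ that $s_i=O_\delta(\omega)$ and that all ratios up to $k_i$ are $1+O_\delta(\omega)$, with constants independent of $i$. Assume this for $i$. All later ratios before the next reset equal one. By continuity, the parameters are admissible until that reset, and
$$
\eta_k=0\qquad\text{for }k_i+\ell\le k<k_{i+1}.\tag{4.2}
$$
During the steps in (4.2), the number $G_k+\mathrm iS_k$ turns through an angle $\omega+O_\delta(\lambda)$ per step, by (3.4). A sign change of $S_k$ causes a reset. Hence $k_{i+1}$ exists and
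$$
k_{i+1}-k_i\le5/\omega.\tag{4.3}
$$
In the at most $\ell$ other steps, $\sigma_k^2/H_k\le2s_i$ by Lemma 3.3(b). Lemma 3.3(d) now gives
$$
\big|\log(H_{k_{i+1}}/H_{k_i})\big|\le C\lambda(k_{i+1}-k_i)+C\eta s_i.\tag{4.4}
$$

If the first condition in (4.1) holds at $k=k_{i+1}$, then $|S_k|\le|\Delta S_{k-1}|\le C\sigma_k/M$. It follows that $s_{i+1}\le2M^2\lambda$.

If the second condition holds, then $R_{k-1}^2=(1+M^2\lambda)H_{k_i}$ and (4.4) give
$$
s_{i+1}\le C\delta^{-2}\big(\lambda(k_{i+1}-k_i)+\eta s_i\big).
$$
In either case,
$$
s_{i+1}\le2M^2\lambda(k_{i+1}-k_i)+\tfrac12s_i.\tag{4.5}
$$
By (4.3), this preserves the bound $s_i\le20M^2\omega$. Then (4.4) yields
$$
\rho_{k_{i+1}}=(H_{k_{i+1}}/H_{k_i})^{1/2}=1+O_\delta(\omega),
$$
which completes the induction.

**Step 3: The energy.** Let $3M\le j<k$. Consider the indices $i$ for which $[k_i,k_{i+1})$ meets $[j,k)$. Summing (4.5) and using (4.3), we obtain
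$$
\sum_is_i\le4M^2\lambda(k-j)+O_\delta(\omega).
$$
Now sum Lemma 3.3(d), using (4.2) and $\eta M^2=\delta^7$. This gives
$$
\log(H_k/H_j)=-\big(c+O(\delta^7)\big)\lambda(k-j)+O_\delta(\omega).\tag{4.6}
$$
By Lemma 3.3(a), the same estimate holds for all $0\le j<k$. Since $|c|\ge\delta$, it implies hypothesis 3 of Proposition 3.4.

We have $H_0=1$, $c=2\gamma-\delta$ and $R_k^2=(1+O(\delta^2))H_k$. Therefore (4.6) also gives
$$
R_k\ge(1-\epsilon)\exp\big(-(\gamma-\delta/4)\lambda k\big).\tag{4.7}
$$

**Step 4: The function.** Apply Proposition 3.4 with $K=\infty$. By causality and induction, the rule run on $F$ reproduces the parameters and residual norms chosen above.

The function $f=F/\alpha_*$ is $(1-C\delta)(1+\epsilon)\mu$-strongly convex and $\frac14(1+C\delta)$-smooth. For small $\delta$, it belongs to $\mathcal F_\mu$ and is $\epsilon$-close to a quadratic. Its dimension is $2d+4$, which has the stated size because $\lambda\ge\mu^2$ for small $\mu$. Both claims about $R_k$ follow from (4.7). ∎

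**Remark 4.2.** Exact knowledge of the smoothness constant does not help. Add two decoupled quadratic coordinates with curvatures $\mu$ and $1$, and start them at zero. The best strong convexity and smoothness constants are then exactly $\mu$ and $1$, and the residual norms are unchanged.

For Nesterov steps, the lower bound has the correct order.

**Corollary 4.3.** *For every ratio rule there is $c_0>0$ with the following property. For all sufficiently small $\mu$, there are $f\in\mathcal F_\mu$ and $x_0$ such that, for every $\mathrm{tol}\in(0,\frac12]$, reaching $R_k\le\mathrm{tol}\cdot R_{-1}$ requires*
$$
k\ge c_0\,\kappa\log(1/\mathrm{tol}).
$$
*Suppose in addition that the rule is of type (X) and gives $\alpha_k=1$ and $\beta_k\in[0,1]$ for all inputs. Then, for these $\mu$ and $\mathrm{tol}\le\mu$, its worst-case iteration count is $\Theta(\kappa\log(1/\mathrm{tol}))$.*

*Proof.* The lower bound follows from Proposition 2.2 and Theorem 4.1 with $\epsilon=1/10$.

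For the upper bound, let $f^*$ be the minimum value. By [4, Corollary 4], unit-step NAG with arbitrary momenta in $[0,1]$ satisfies
$$
f(x_k)-f^*\le(1-\mu)^k(f(x_0)-f^*).
$$
Since $2\mu(f-f^*)\le\|\nabla f\|^2\le2(f-f^*)$, it follows that $\lceil\kappa\log(\kappa/\mathrm{tol}^2)\rceil$ iterations suffice. ∎

### 4.2. Averaging over the full history

The choice $l=k$ in (2.2), also tested in [7], is not a fixed-window rule. We interpret it with $x_{-1}=x_0$. In the notation of case (X), the corresponding adaptive NAG is
$$
\alpha_k=1,\qquad\beta_k=\gamma_k=\frac{\hat\rho_k}{2-\hat\rho_k},\qquad\hat\rho_1=\frac{R_0}{R_{-1}},\qquad\hat\rho_k=\Big(\frac{R_{k-1}^2+R_{k-2}^2}{2R_{-1}^2}\Big)^{1/(2k)}\quad(k\ge2).\tag{4.8}
$$
The value of $\beta_0$ has no effect, and we set it to one.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. For all sufficiently small $\mu$, there are $n\le C\log(1/\mu)$, $f\in\mathcal F_\mu(\mathbb R^n)$ and $x_0$ with $\nabla f(x_0)\ne0$ for which (4.8) satisfies*
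$$
\|\nabla f(x_k)\|\ge\tfrac12\exp\big(-C\mu k\log(k+1)\big)\|\nabla f(x_0)\|\qquad\text{for }0\le k\le\mu^{-2}.
$$
*In particular, reducing the gradient norm by a factor of three takes $\Omega(\kappa/\log\kappa)$ iterations.*

*Proof.* Section 3 uses the rule only through admissibility. We apply it with $\ell=0$, $\alpha_*=\gamma=1$, $\lambda=2\mu$ and a fixed small $\delta$, so all constants are absolute. Define $R_k$ by hypothesis 1 of Proposition 3.4 for $k<M$, and set $R_k^2=N_k$ afterwards. Then $R_k^2=(1+O(\lambda))H_k$.

We show by induction that $|1-\beta_k|\le\omega^{3/2}$ for $k\le\mu^{-2}$. This implies admissibility. Assume it for all $k<K$, where $1\le K\le\mu^{-2}$, and put
$$
Q_k=2S_k^2/H_k,\qquad h_k=-k^{-1}\log H_k.
$$
Here $E_k=(\beta_k-1)S_k+O(\lambda\sigma_k)$, so (3.6) gives
$$
\log(H_{k+1}/H_k)=-(1-\beta_k)Q_k+O(\lambda)\qquad(k<K).\tag{4.9}
$$
By (3.4), $G_k+\mathrm iS_k$ has argument $-\varphi_k$, where $\varphi_0=0$ and $\Delta\varphi_k=\omega+O(\omega^{3/2})$. Thus
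$$
Q_k=(1+O(\omega))(1-\cos2\varphi_k),\qquad Q_k\le C\min\{1,\omega k\}.
$$
By (4.9), $h_k=O(\omega^{3/2})$ for $1\le k\le K$. For $k\ge2$, both $\log(H_k/H_{k-1})$ and $\log(H_k/H_{k-2})$ are $O(\lambda k)$. Hence (4.8) gives $\log\hat\rho_k=-h_k/2+O(\lambda)$, and so
$$
1-\beta_k=h_k+O(\lambda)\qquad(1\le k\le K).\tag{4.10}
$$
Substituting into (4.9), we obtain
$$
h_{k+1}=\Big(1+\frac{Q_k-1}{k+1}\Big)h_k+O\Big(\frac\lambda{k+1}\Big),\qquad h_1=O(\lambda).\tag{4.11}
$$

The factors in (4.11) are positive. We claim that their product over any interval of indices is bounded. Since $\omega\log K=O(1)$, it suffices to bound $-\sum\cos(2\varphi_k)/(k+1)$ from above on every interval. The terms with $k\le1/(2\omega)$ are nonpositive. For the other terms, use
$$
\cos2\varphi_k=\frac{\sin2\varphi_{k+1}-\sin2\varphi_k}{2\omega}+O(\omega^{1/2}).
$$
Summation by parts bounds their contribution by $C+C\omega^{1/2}\log K=O(1)$. This proves the claim.

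It follows from (4.11) that $|h_k|\le C\lambda\log(k+1)$ for $1\le k\le K$. By (4.10), $|1-\beta_K|\le\omega^{3/2}$, which closes the induction.

Finally, apply Proposition 3.4 with $K=\lfloor\mu^{-2}\rfloor$. Hypothesis 3 is vacuous because $K\le\lambda^{-3}$. The resulting function lies in $\mathcal F_\mu$, and the method run on it reproduces the chosen sequences. The theorem follows from $R_k^2=(1+O(\lambda))e^{-kh_k}$. ∎

## 5. Conclusion

Every ratio rule in the sense of Definition 2.1 needs $\Omega(\kappa)$ iterations per digit on smooth strongly convex functions. The fixed-window adaptive NAG of [7] is, to leading order, no faster in the worst case than GD with unit step. This remains true on functions whose curvature is within any prescribed relative error of a quadratic. No Lyapunov analysis can therefore establish an accelerated guarantee for these methods on the full class.

These are asymptotic worst-case results. The window is fixed before $\mu\to0$, and our proof requires very large condition numbers, so the experiments in [7] are not contradicted. We do not treat rules that are discontinuous at $\mathbf 1$, store a running guess of $\mu$, or observe quantities other than gradient norms.

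Two quantitative gaps remain. For fixed-window adaptive NAG with $\hat\rho_k$ clipped at one, the worst-case asymptotic factor lies between $1-(1+o(1))\mu$ and $\sqrt{1-\mu}$. For the full-history average, we do not know whether the logarithm in Theorem 4.4 can be removed.

## References

[1] Y. Arjevani and O. Shamir, *On the iteration complexity of oblivious first-order optimization algorithms*, ICML, 2016; arXiv:1605.03529.

[2] C. Austin, S. Pollock and Y. Zhu, *Dynamically accelerating the power iteration with momentum*, arXiv:2403.09618, 2024.

[3] D. Azagra, E. Le Gruyer and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018).

[4] M. Barré, A. Taylor and A. d'Aspremont, *Complexity guarantees for Polyak steps with momentum*, COLT, 2020; arXiv:2002.00915.

[5] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

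[6] A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996).

[7] X. Hu, S. Pollock, Z. Xue and Y. Zhu, *An adaptive framework for first-order gradient methods*, arXiv:2602.13620, 2026.

[8] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).

[9] Y. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013).

[10] B. O'Donoghue and E. Candès, *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math., 15 (2015).

[11] D. Pasechnyuk-Vilensky and M. Takáč, *Exact (non-)accelerations of heavy-ball discretizations*, arXiv:2611.13584, 2026.

[12] A. Taylor, J. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017).

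[13] B. Van Scoy, R. Freeman and K. Lynch, *The fastest known globally convergent first-order method for minimizing strongly convex functions*, IEEE Control Syst. Lett., 2 (2018).
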